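# A Short Derivation of the Spectral Amplitude Noise Model for Optical Solitons, with a Corrected Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chan proposed a channel model for the discrete spectral amplitudes of $N$-solitons, valid when the eigenvalue noise satisfies a mean-square integrability condition. For one soliton obeying the first-order Itô perturbation equations, they also stated the mean and variance of the noise in the log-magnitude. We give a short proof of the model and compute both statistics by repeatedly applying one differential operator to two monomials. This replaces their case analysis of eightfold integrals. The calculation confirms their mean and their leading-order variance. It also shows that three higher-order coefficients in their variance formula are incorrect, and we prove the corrected formula. All results concern the model, not the underlying stochastic partial differential equation.

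## I. Introduction

A signal in an optical fibre with ideal distributed amplification is commonly described by the normalised stochastic nonlinear Schrödinger equation

$$
j\frac{\partial q}{\partial z}=\frac{\partial^2 q}{\partial t^2}+2|q|^2q+j\epsilon G(t,z),\qquad 0\le z\le L. \tag{1}
$$

Here $j=\sqrt{-1}$, $\epsilon>0$, and $G$ is circularly symmetric complex white Gaussian noise of unit intensity. When the noise is absent, the nonlinear Fourier transform (NFT) reduces propagation to multiplication. This makes the eigenvalues and spectral amplitudes of a signal natural carriers of information [2], provided that their noise is understood.

Soliton noise has a long history. Gordon and Haus [3] found that the variance of the arrival time grows with the cube of the distance. Falkovich *et al.* [4] studied non-Gaussian tails of the soliton parameters, and Derevyanko *et al.* [5] derived their Fokker–Planck equation. Ho [6] observed that amplitude fluctuations modulate the frequency noise, and obtained characteristic functions for frequency and timing jitter. García-Gómez and Aref [7] later treated the discrete spectrum of a general pulse under additive noise, to first order.

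Zhang and Chan [1] modelled the noise that a spectral amplitude accumulates as its eigenvalue fluctuates along the fibre. Their $N$-soliton model follows from a Riemann sum. The difficult part of their paper is the soliton case, in which convergence is established and the variance is computed. There, moments of up to fourth order are written as integrals over as many as eight variables and evaluated separately for each ordering of the noise locations. We know of no other derivation of their variance formula.

We avoid these integrals by treating the accumulated noise as a third coordinate alongside the two components of the eigenvalue. The generator of the resulting process annihilates every polynomial after finitely many applications. Each moment is therefore a finite Taylor series in the distance.

Section II lists our results and Section III fixes the setting. Section IV treats $N$-solitons and Section V treats a single soliton. Section VI compares our variance with that of [1], and Section VII concludes. The appendices contain the standard tools we use and a cross-check of the correction.

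## II. Contributions

We prove counterparts of all four theorems of [1], with the same numbering, and use none of its lemmas.

Theorem 1 is the $N$-soliton model under the original conditional integrability hypothesis. Its proof is a condensed form of the original argument. The substantial simplification is in Theorems 2–4, which concern one soliton under first-order perturbation theory. All three follow from one short lemma.

**The variance in Theorem 4 of [1] is not correct as an identity, so we prove a corrected version.** The coefficients $32/9$, $46/45$ and $23/270$ of three higher-order terms must be replaced by $40/9$, $68/45$ and $17/135$. The mean and all terms of order $\epsilon^2$ are unchanged.

The ingredients are classical. The diffusion coefficients of the eigenvalue appear, in other normalisations, in [4]–[6]. Computing moments by iterating a generator on polynomials is the standard moment method for polynomial processes; see Cuchiero, Keller-Ressel and Teichmann [8]. We prove the version needed here directly. Our contribution is its application to this channel and the resulting correction.

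## III. Preliminaries

### A. Spectral Amplitudes

The NFT of an $N$-soliton consists of eigenvalues $\zeta_i=\alpha_i+j\beta_i$, with $\beta_i>0$, and nonzero spectral amplitudes $Q^{(d)}(\zeta_i,z)$, for $i=1,\ldots,N$. Without noise the eigenvalues are constant, and [2]

$$
Q^{(d)}(\zeta_i,z)=Q^{(d)}(\zeta_i,0)\,e^{-4j\zeta_i^2z}. \tag{2}
$$

With noise, the eigenvalues become random processes $\zeta_i(z)$. We omit the index when $N=1$.

### B. Perturbation Equations for a Soliton

As in [1], the eigenvalue of a soliton is assumed to obey the first-order Itô equations of [5]:

$$
\begin{aligned}
\alpha(z)&=\alpha(0)-\epsilon\int_0^z\!\!\int_{\mathbb R}\operatorname{Im}\!\big[Ge^{-j\varphi}\big]\,\beta\operatorname{sech}u\,\tanh u\;dt\,ds,\\
\beta(z)&=\beta(0)+\tfrac12\epsilon^2z+\epsilon\int_0^z\!\!\int_{\mathbb R}\operatorname{Re}\!\big[Ge^{-j\varphi}\big]\,\beta\operatorname{sech}u\;dt\,ds.
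\end{aligned}\tag{3}
$$

The integrands are evaluated at $(t,s)$. Here $u=2\beta(s)(t-T_0(s))$, $T_0$ is the pulse centre, and $\varphi(t,s)$ is the real phase of the pulse. The noise is independent of the input, the soliton parameters are continuous and adapted, and $\beta>0$. We use no further information about $T_0$ or $\varphi$.

### C. Notations

The eigenvalue noise is

$$
\Upsilon_i(z)=\zeta_i(z)-\zeta_i(0)=\Upsilon_i^{(R)}(z)+j\Upsilon_i^{(I)}(z).
$$

We write $\mathrm E_\zeta$ for expectation given that the input eigenvalue equals $a+jb$. A process is *mean-square integrable* on $[0,L]$ if its Riemann sums converge in mean square as the mesh tends to zero, for arbitrary sample points. The letter $C$ denotes a constant that does not depend on the input.

## IV. The Channel Model for $N$-Solitons

### A. Definition of the Model

We recall the construction of [1]. Choose $0=c_0<\cdots<c_m=L$ and points $z_k\in[c_{k-1},c_k)$. Apply (2) on the $k$-th segment with the eigenvalue frozen at $\zeta_i(z_k)$. The output amplitude is then

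$$
Q_{i,m}=Q^{(d)}(\zeta_i(0),0)\prod_{k=1}^m e^{-4j\zeta_i(z_k)^2(c_k-c_{k-1})}.
$$

Its deviation in log-magnitude from the noiseless output is

$$
\mathcal N_{i,m}=\ln|Q_{i,m}|-\ln|Q^{(d)}(\zeta_i(0),L)|.
$$

The model defines the noisy output by

$$
\ln|Q^{(d)}(\zeta_i(L),L)|=\ln|Q^{(d)}(\zeta_i(0),L)|+\mathcal N_i,
$$

where $\mathcal N_i$ is the limit of $\mathcal N_{i,m}$ as the mesh tends to zero.

### B. The Input-Output Relationship

**Theorem 1.** *Suppose that, conditioned on any input eigenvalue $\zeta_i(0)$, the processes $\Upsilon_i^{(R)}$, $\Upsilon_i^{(I)}$ and $\Upsilon_i^{(R)}\Upsilon_i^{(I)}$ are mean-square integrable on $[0,L]$. Then, under the same conditioning, $\mathcal N_{i,m}$ converges in mean square to*

$$
\mathcal N_i=8\alpha_i(0)\int_0^L\Upsilon_i^{(I)}dz+8\beta_i(0)\int_0^L\Upsilon_i^{(R)}dz+8\int_0^L\Upsilon_i^{(R)}\Upsilon_i^{(I)}dz. \tag{4}
$$

*Proof.* Since $|e^{-4j\zeta^2h}|=e^{8\alpha\beta h}$ for real $h$, the variable $\mathcal N_{i,m}/8$ is a Riemann sum of

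$$
\alpha_i(z)\beta_i(z)-\alpha_i(0)\beta_i(0)=\alpha_i(0)\Upsilon_i^{(I)}(z)+\beta_i(0)\Upsilon_i^{(R)}(z)+\Upsilon_i^{(R)}(z)\Upsilon_i^{(I)}(z). \tag{5}
$$

Given the input, the right side is a fixed linear combination of three mean-square integrable processes. The triangle inequality for the mean-square norm gives (4). ∎

## V. The Special Case of a Single Soliton

### A. Convergence of the Model

The stochastic integrals in (3) have the form $\iint\operatorname{Re}[Gf^*]\,dt\,ds$, with kernels

$$
f_\beta=\epsilon\beta\operatorname{sech}(u)\,e^{j\varphi},\qquad f_\alpha=-j\tanh(u)\,f_\beta .
$$

The product $f_\alpha f_\beta^*$ is purely imaginary. Also $dt=du/(2\beta)$, and

$$
\int_{\mathbb R}\operatorname{sech}^2u\,du=2,\qquad \int_{\mathbb R}\operatorname{sech}^2u\tanh^2u\,du=\tfrac23 .
$$

The covariation rule (A1) of Appendix A therefore gives

$$
d\langle\alpha\rangle=\tfrac16\epsilon^2\beta\,dz,\qquad d\langle\beta\rangle=\tfrac12\epsilon^2\beta\,dz,\qquad d\langle\alpha,\beta\rangle=0. \tag{6}
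$$

Now introduce the third coordinate

$$
M(z)=\int_0^z\alpha(s)\beta(s)\,ds.
$$

By Itô's formula, for every polynomial $p$ in three variables,

$$
p\big(\alpha(z),\beta(z),M(z)\big)-\int_0^z(\mathcal Ap)\big(\alpha(s),\beta(s),M(s)\big)\,ds \tag{7}
$$

is a local martingale, where

$$
\mathcal A=\epsilon^2\Big(\frac12\,\partial_\beta+\frac\beta4\,\partial_\beta^2+\frac\beta{12}\,\partial_\alpha^2\Big)+\alpha\beta\,\partial_M .
$$

The operator acts on monomials by the rules

$$
\begin{aligned}
\mathcal A(\alpha^k\beta^l)&=\epsilon^2\Big[\frac{l(l+1)}4\,\alpha^k\beta^{l-1}+\frac{k(k-1)}{12}\,\alpha^{k-2}\beta^{l+1}\Big],\\
\mathcal A(M^np)&=M^n\mathcal Ap+n\,\alpha\beta M^{n-1}p .
\end{aligned}\tag{8}
$$

**Lemma 1.** *Assume (3), and let $S=\sup_{0\le z\le L}|\Upsilon(z)|$.*

1. *For each integer $k\ge1$, we have $\mathrm E_\zeta S^{2k}\le C(1+b)^k$, where $C$ depends only on $k$, $\epsilon$ and $L$.*
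2. *For every polynomial $p$ and every $z\in[0,L]$,*

$$
\mathrm E_\zeta\,p\big(\alpha(z),\beta(z),M(z)\big)=\sum_{n\ge0}\frac{z^n}{n!}\,(\mathcal A^np)(a,b,0), \tag{9}
$$

*and the sum is finite.*

*Proof.* 1) Take $p=\beta^k$ in (7), stop along a localising sequence, and take expectations. Since $\beta>0$, Fatou's lemma gives

$$
\mathrm E_\zeta\,\beta(z)^k\le b^k+\frac{k(k+1)}4\,\epsilon^2\int_0^z\mathrm E_\zeta\,\beta(s)^{k-1}ds .
$$

Induction on $k$ yields $\mathrm E_\zeta\,\beta(z)^k\le C(1+b)^k$ on $[0,L]$.

By (6), the local martingales $\Upsilon^{(R)}$ and $\Upsilon^{(I)}-\frac12\epsilon^2z$ have quadratic variation at most $\epsilon^2\int_0^L\beta\,ds$. By Jensen's inequality, the $k$-th moment of this bound is at most $C(1+b)^k$. The Burkholder–Davis–Gundy inequality (A2) now gives the claim.

2) On $[0,L]$ we have $|\alpha|\le|a|+S$, $\beta\le b+S$ and $|M|\le L(|a|+S)(b+S)$. Hence (7) is dominated by a polynomial in $S$, and is a martingale by part 1. Taking expectations,

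$$
\mathrm E_\zeta\,p\big(\alpha(z),\beta(z),M(z)\big)=p(a,b,0)+\int_0^z\mathrm E_\zeta\,(\mathcal Ap)\big(\alpha(s),\beta(s),M(s)\big)\,ds .
$$

Apply this identity in turn to $\mathcal Ap,\mathcal A^2p,\ldots$. If $\alpha,\beta,M$ are given weights $1,1,3$, every term of $\mathcal A$ lowers the weight by one. The iteration therefore terminates and gives (9). ∎

**Theorem 2.** *Assume (3). Then the hypothesis of Theorem 1 holds for every input. If $\mathrm E[\beta(0)^2]<\infty$, the three integrals in (4) also exist as mean-square integrals without conditioning. If*

$$
\mathrm E\big[\alpha(0)^2(1+\beta(0))+\beta(0)^3\big]<\infty, \tag{10}
$$

*then $\mathcal N_m\to\mathcal N$ in mean square without conditioning.*

*Proof.* The paths are continuous, so all the Riemann sums converge almost surely. Those of $\Upsilon^{(R)}$ and $\Upsilon^{(I)}$ are bounded by $LS$, and those of their product by $LS^2$. By Lemma 1, $\mathrm E_\zeta S^4\le C(1+b)^2$. Dominated convergence gives the first two assertions.

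For the last assertion, (5) gives $|\mathcal N_m|\le8L\big[(|a|+b)S+S^2\big]$. The conditional second moment of this bound is at most $C\big[a^2(1+b)+(1+b)^3\big]$, which is integrable under (10). Dominated convergence applies again. ∎

### B. Statistics of the Noise

Below, each arrow denotes one application of $\mathcal A$, computed with (8).

**Theorem 3.** *Assume (3), and let $z\in[0,L]$. Then $\Upsilon^{(R)}(z)$ and $\Upsilon^{(I)}(z)$ are uncorrelated given the input. They are also uncorrelated without conditioning if $\mathrm E\beta(0)<\infty$.*

*Proof.* We have

$$
(\alpha-a)(\beta-b)\mapsto\tfrac12\epsilon^2(\alpha-a)\mapsto0,
$$

and both polynomials vanish at $(a,b,0)$. By (9), $\mathrm E_\zeta\big[\Upsilon^{(R)}\Upsilon^{(I)}\big]=\mathrm E_\zeta\Upsilon^{(R)}=0$. If $\mathrm E\beta(0)<\infty$, then $\mathrm ES^2<\infty$, so these identities may be averaged over the input. ∎

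**Theorem 4.** *Assume (3). For every input distribution under which $\mathcal N$ has a finite mean,*

$$
\mathrm E\mathcal N=2\epsilon^2L^2\,\mathrm E\alpha(0), \tag{11}
$$

*and*

$$
\begin{aligned}
\operatorname{Var}\mathcal N={}&\frac{32}3\epsilon^2L^3\,\mathrm E\big[\alpha(0)^2\beta(0)\big]+\frac{32}9\epsilon^2L^3\,\mathrm E\big[\beta(0)^3\big]\\
&+\frac{16}3\epsilon^4L^4\,\mathrm E\big[\alpha(0)^2\big]+\frac{40}9\epsilon^4L^4\,\mathrm E\big[\beta(0)^2\big]\\
&+\frac{68}{45}\epsilon^6L^5\,\mathrm E\beta(0)+\frac{17}{135}\epsilon^8L^6-4\epsilon^4L^4\big[\mathrm E\alpha(0)\big]^2 .
\end{aligned}\tag{12}
$$

*The noise $\mathcal N$ is square integrable if and only if (10) holds.*

*Proof.* By (4) and (5), $\mathcal N=8\,[M(L)-abL]$ given the input. We compute

$$
M\mapsto\alpha\beta\mapsto\tfrac12\epsilon^2\alpha\mapsto0
$$

and

$$
\begin{aligned}
M^2&\mapsto2\alpha\beta M\mapsto2\alpha^2\beta^2+\epsilon^2\alpha M\mapsto\epsilon^2\big(4\alpha^2\beta+\tfrac13\beta^3\big)\\
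&\mapsto\epsilon^4\big(2\alpha^2+\tfrac53\beta^2\big)\mapsto\tfrac{17}6\epsilon^6\beta\mapsto\tfrac{17}{12}\epsilon^8\mapsto0 .
\end{aligned}
$$

Formula (9) turns these two chains into

$$
\begin{aligned}
\mathrm E_\zeta M(L)&=abL+\tfrac14\epsilon^2L^2a,\\
\mathrm E_\zeta M(L)^2&=a^2b^2L^2+\epsilon^2L^3\big(\tfrac23a^2b+\tfrac1{18}b^3\big)+\epsilon^4L^4\big(\tfrac1{12}a^2+\tfrac5{72}b^2\big)\\
&\qquad+\tfrac{17}{720}\epsilon^6L^5b+\tfrac{17}{8640}\epsilon^8L^6 .
\end{aligned}
$$

Therefore $\mathrm E_\zeta\mathcal N=2\epsilon^2L^2a$, and

$$
\begin{aligned}
\mathrm E_\zeta\mathcal N^2&=64\big[\mathrm E_\zeta M(L)^2-a^2b^2L^2-\tfrac12\epsilon^2L^3a^2b\big]\\
&=\epsilon^2L^3\big(\tfrac{32}3a^2b+\tfrac{32}9b^3\big)+\epsilon^4L^4\big(\tfrac{16}3a^2+\tfrac{40}9b^2\big)+\tfrac{68}{45}\epsilon^6L^5b+\tfrac{17}{135}\epsilon^8L^6 .
\end{aligned}
$$

Every term in the last line is nonnegative, so it may be averaged over any input distribution. The average is finite exactly when (10) holds. Averaging $\mathrm E_\zeta\mathcal N$ gives (11), and subtracting $(\mathrm E\mathcal N)^2$ from $\mathrm E\mathcal N^2$ gives (12). ∎

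## VI. Discussions

### A. Comparison with the Earlier Variance

Formula (12) differs from Theorem 4 of [1] in three coefficients.

| Term | Stated in [1] | Correct value | Difference |
|---|---|---|---|
| $\epsilon^4L^4\,\mathrm E[\beta(0)^2]$ | $32/9$ | $40/9$ | $8/9$ |
| $\epsilon^6L^5\,\mathrm E\beta(0)$ | $46/45$ | $68/45$ | $22/45$ |
| $\epsilon^8L^6$ | $23/270$ | $17/135$ | $11/270$ |

All three differences are positive. The earlier formula therefore underestimates the variance of the model whenever that variance is finite.

The discrepancy originates in parts 2 and 3 of Lemma 1 of [1]. Part 3 asserts, in effect, that $\Upsilon^{(R)}(z)^2$ and $\beta(z)$ are uncorrelated given the input. By (6), however, a soliton that gains amplitude then receives more frequency noise, which is the coupling noted by Ho [6]. The covariance is in fact

$$
\tfrac1{24}\epsilon^4z^2b+\tfrac1{144}\epsilon^6z^3>0 .
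$$

Appendix B computes the correct moments and shows that they account exactly for the last column of the table.

### B. Size of the Correction

The terms of order $\epsilon^2L^3$, which reflect the Gordon–Haus effect [3], are unaffected. For a fixed input, put $x=\epsilon^2L/b$. The correction, divided by the leading term $\frac{32}9\epsilon^2L^3b^3$, equals

$$
\tfrac14x+\tfrac{11}{80}x^2+\tfrac{11}{960}x^3 .
$$

The example in [1] has $\epsilon^2\approx1.339\times10^{-9}$, $L=7000$ and $b=0.028$. For these values the ratio is below $10^{-4}$, so the practical conclusions drawn from that example stand.

## VII. Conclusions

Under conditional mean-square integrability, the $N$-soliton model of Zhang and Chan follows from identity (5). For one soliton obeying the first-order perturbation equations, convergence follows from a single moment bound, and the mean and variance follow from the iterates of $\mathcal A$ on $M$ and $M^2$. This calculation corrects three coefficients of the earlier variance. As in [1], the model omits the direct action of the noise on the spectral amplitude, and we do not obtain noise statistics for $N\ge2$.

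## Appendix A. Standard Tools

Besides Itô's formula, we use two textbook facts.

**(A1) Covariation of white noise integrals** [10, Ch. 2]. The real and imaginary parts of $G$ are independent real white noises of intensity $\frac12$. Let $f,g$ be predictable complex kernels that are almost surely square integrable on $\mathbb R\times[0,L]$. Then

$$
I_f(z)=\int_0^z\!\!\int_{\mathbb R}\operatorname{Re}[Gf^*]\,dt\,ds
$$

is a continuous local martingale, and

$$
\langle I_f,I_g\rangle(z)=\frac12\int_0^z\!\!\int_{\mathbb R}\operatorname{Re}[fg^*]\,dt\,ds .
$$

**(A2) Burkholder–Davis–Gundy inequality** [9, Ch. IV]. For each $k\ge1$ there is a constant $K_k$ such that every continuous local martingale $Y$ with $Y(0)=0$ satisfies

$$
\mathrm E\sup_{z\le L}|Y(z)|^{2k}\le K_k\,\mathrm E\big[\langle Y\rangle(L)^k\big].
$$

## Appendix B. Reconciliation with the Earlier Calculation

This appendix is a cross-check and is not used in Theorems 1–4. Put $\tau=\epsilon^2z$, $U=\alpha-a$ and $V=\beta-b-\tau/2$. Successive applications of $\epsilon^{-2}\mathcal A$ give

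$$
\begin{aligned}
U^2&\mapsto\tfrac16\beta\mapsto\tfrac1{12}\mapsto0,\\
U^2\beta&\mapsto\tfrac12U^2+\tfrac16\beta^2\mapsto\tfrac13\beta\mapsto\tfrac16\mapsto0,\\
U^2\beta^2&\mapsto\tfrac32U^2\beta+\tfrac16\beta^3\mapsto\tfrac34(U^2+\beta^2)\mapsto\tfrac54\beta\mapsto\tfrac58\mapsto0 .
\end{aligned}
$$

Applying (9) and expanding the powers of $V$, we obtain

$$
\mathrm E_\zeta[U^2V]=\frac{b\tau^2}{24}+\frac{\tau^3}{144},\qquad
\mathrm E_\zeta[U^2V^2]=\frac{b^2\tau^2}{12}+\frac{5b\tau^3}{72}+\frac{5\tau^4}{576}.
$$

For a fixed input, Lemma 1 of [1] gives $0$ and $b^2\tau^2/12+b\tau^3/18+\tau^4/144$ for these moments. The omitted amounts are thus

$$
g(z)=\frac{b\tau^2}{24}+\frac{\tau^3}{144},\qquad h(z)=\frac{b\tau^3}{72}+\frac{\tau^4}{576}.
$$

By (6) and Lemma 1, the processes $U$, $V$ and $UV$ are martingales with moments of all orders. For $s\le s'$, it follows that

$$
\mathrm E_\zeta[U(s)U(s')V(s')]=\mathrm E_\zeta[U(s)V(s)U(s')]=g(s),
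$$

$$
\mathrm E_\zeta[U(s)V(s)U(s')V(s')]=\mathrm E_\zeta[U(s)^2V(s)^2].
$$

Restoring $g$ and $h$ in the expansion of the square of (4) therefore adds

$$
\int_0^L(L-z)\Big[256\,b\,g(z)+32\,\epsilon^2(L+3z)\,g(z)+128\,h(z)\Big]dz
=\frac89\epsilon^4L^4b^2+\frac{22}{45}\epsilon^6L^5b+\frac{11}{270}\epsilon^8L^6 .
$$

These are the three differences listed in Section VI-A.
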